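# NON-SMOOTH NON-CONVEX OPTIMIZATION WITH COMPRESSED GRADIENTS: ONE ENERGY INEQUALITY SUFFICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2027) shows that a sign-based method finds a $(\delta,\epsilon)$-stationary point of a Lipschitz function on $\mathbb{R}^d$ with $O(d\epsilon^{-3}\delta^{-1})$ stochastic queries. The proof chains a regret analysis, a uniform bound on the compression error, and the online-to-non-convex conversion. We give a short, self-contained proof for the same algorithm and parameters. First, we exhibit an *energy* that can barely increase in one step, a fact checked by completing a square. Telescoping it gives the theorem. Second, the effects of noise and compression *add* in this argument. The zeroth-order theorem therefore follows from the first-order bound, and it holds with one gradient estimate and one compression per step, a case for which the source obtains $O(d^2\epsilon^{-3}\delta^{-1})$. Finally, the same inequality covers general compressors and the distributed theorems with bidirectional compression.

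## 1 INTRODUCTION

This paper concerns the problem

$$\min_{x\in\mathbb{R}^d} f(x), \tag{1}$$

where $f$ is Lipschitz, possibly neither smooth nor convex, and accessible through noisy gradients or noisy values. The gradient information must be compressed before it moves the iterate.

Anonymous (2027), henceforth *the source*, proposes the algorithm C-O2NC for this problem. We refer to its statements as Theorem S1, Lemma S1, and so on. Its main result, Theorem S2, is an $O(d\epsilon^{-3}\delta^{-1})$ query complexity for the scaled sign compressor. Theorems S3–S7 treat function-value oracles, general compressors and networks of workers. The proof of Theorem S2 bounds the regret of an uncompressed virtual learner, transfers that bound to the real learner through an imported estimate of the compression error, and applies an imported conversion from shifting regret to stationarity. One may ask *whether the algorithm can be analyzed directly, without these intermediate theorems*.

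It can. Let $h$ be the current position, $p$ the sum of the stochastic gradients since the last restart, and $e$ the compression residual. We track

$$\Phi=f(h)+H(p)+\frac{\eta}{4}\|e\|^2, \tag{2}$$

where $\eta$ is the learning rate and $H$ is a smoothed multiple of the norm. In one step, the changes of $f$ and $H$ cancel up to a small constant and a term linear in $\|e\|$. Compression removes a term quadratic in $\|e\|$, so $\Phi$ can barely increase. Each restart discards the energy $H(p)$, and $f$ is bounded below. Hence $p$ is small at a typical restart, which certifies stationarity.

The increase per step is at most $\eta(G^2+L^2/\omega)$. Here $G^2$ bounds the second moment of the oracle, $L$ bounds its mean, and $\omega$ is the quality of the compressor. Estimating gradients from function values multiplies $G^2$ by $d$ but leaves $L$ unchanged. Thus the compression-estimation decoupling strategy, which the source introduces for its zeroth-order result, is not needed on a single node.

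We prove all of Theorems S2–S7 in this way, and Theorem S1 is a by-product. The complete proof of the main theorem is in Appendices C.1–C.3. No lemma of the source, and no result that it imports from the optimization literature, is assumed.

## 2 RELATED WORK

Zhang et al. (2020) introduce $(\delta,\epsilon)$-stationarity and query the gradient at a random point of each step. Cutkosky et al. (2023) reach the optimal rate through the online-to-non-convex conversion, and Kornowski & Shamir (2024) carry it over to function values. Recent decentralized and constrained extensions also proceed through regret (Wan et al., 2026; Buzaglo & Kornowski, 2026).

Error feedback originates with Seide et al. (2014), and Karimireddy et al. (2019) analyze it for the scaled sign. Stich & Karimireddy (2019) treat the mean and the noise of the gradient separately in the residual recursion, an idea that we reuse. Gao et al. (2025) combine error feedback with dual averaging for composite convex problems. Yang et al. (2026) do so in distributed online learning, using the repeated compression of Huang et al. (2022).

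The source is the closest work and contains the only other proof of its theorems known to us. All algorithms below are taken from it. Appendix A credits the remaining ingredients and compares the two proofs.

## 3 TECHNICAL BACKGROUND

We fix the setting and then recall the algorithm.

**Notation.** The norm is Euclidean, and $\mathbb{B}(x,\delta)$ is the closed ball. A superscript $+$ marks a value after one step, and $\mathbb{E}_t$ is the expectation given everything before that step. The notation $O(\cdot)$ hides absolute constants in all theorems and proofs. Every oracle or compressor call uses fresh randomness.

**Assumption 1** The function $f$ is Lipschitz, and $f(x_0)-\inf f\le\Delta$ for some $\Delta>0$.

**Assumption 2** (a) *Gradient oracle.* At a queried point $x$, the oracle returns $g$ with $\mathbb{E}g=\nabla f(x)$ and $\mathbb{E}\|g\|^2\le G^2$. (b) *Value oracle.* We have $\mathbb{E}f(x;\xi)=f(x)$, where $f(\cdot;\xi)$ is $L(\xi)$-Lipschitz and $\mathbb{E}L(\xi)^2\le L_0^2$.

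As in the source, part (a) presupposes that $\nabla f$ exists at the queried points almost surely. We write $L$ for any bound on $\|\nabla f\|$ at these points. By Jensen's inequality, $L=G$ is always allowed.

**Assumption 3** For some $\omega\in(0,1]$, the compressor satisfies $\mathbb{E}\|\mathcal{C}(x)-x\|^2\le(1-\omega)\|x\|^2$ for all $x$.

**Example.** The scaled sign $\mathcal{C}(x)=\frac{\|x\|_1}{d}\operatorname{sign}(x)$ has $\omega=1/d$, because $\|\mathcal{C}(x)-x\|^2\le\|x\|^2-\|x\|_1^2/d$.

**Definition 1** (Goldstein, 1977; Zhang et al., 2020) Let $\partial_\delta f(x)$ be the convex hull of the Clarke subdifferentials of $f$ over $\mathbb{B}(x,\delta)$. This compact convex set contains every gradient of $f$ in that ball. The least norm of its elements is $\|\nabla f(x)\|_\delta$, and $x$ is $(\delta,\epsilon)$-stationary if this is at most $\epsilon$.

For $D,\eta>0$, define

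$$W(p)=\arg\min_{\|w\|\le D}\Big\{\langle p,w\rangle+\frac{\|w\|^2}{\eta}\Big\}.$$

This is the projection of $-\eta p/2$ onto $\mathbb{B}(0,D)$, so $W$ is $(\eta/2)$-Lipschitz. Algorithm 1 combines Algorithms 1 and 2 of the source.

**Algorithm 1** C-O2NC (Anonymous, 2027)

Set $h=x_0$. For each epoch $k=1,\dots,K$:

1. Reset $m=e=0$.
2. For $t=1,\dots,T$:
   - Set $w=W(m)$ and draw $r$ uniformly from $[0,1]$.
   - Query $g$ at $x_{k,t}=h+rw$ and compute $s=\mathcal{C}(e+g)$.
   - Update $h^+=h+w$, $\;m^+=m+s$, $\;e^+=e+g-s$.
3. Set $\bar x_k=\frac1T\sum_t x_{k,t}$.

Return $\bar x_k$ for a uniformly random $k$.

The quantity to be bounded is

$$\mathrm{Err}=\mathbb{E}\Big[\frac1K\sum_{k=1}^K\|\nabla f(\bar x_k)\|_\delta\Big].$$

The parameters in Theorems S2–S7 share one form. For a budget of $M\ge2$ steps and a scale $\lambda>0$, let $\mathrm{Tune}(M,\delta,\Delta,\lambda)$ denote

$$T=\min\Big\{\Big\lceil\Big(\frac{\lambda\delta M}{\Delta}\Big)^{2/3}\Big\rceil,\Big\lfloor\frac M2\Big\rfloor\Big\},\quad K=\Big\lfloor\frac MT\Big\rfloor,\quad D=\frac\delta T,\quad \eta=\frac{cD}{\lambda\sqrt T}.$$

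Here $c>0$ is any fixed absolute constant, which covers the learning rates used in the source for these theorems. We round $M/2$ down so that $T$ is an integer.

## 4 MAIN RESULTS

We begin with the energy inequality and the first-order theorem, and then turn to function values and general compressors.

### 4.1 First-Order Optimization

Let $p$ be the sum of the vectors $g$ received so far in the current epoch. The updates give $p-m=e$. In the energy (2), we take

$$H(p)=\max_{\|w\|\le D}\Big\{-\langle p,w\rangle-\frac{\|w\|^2}{\eta}\Big\},$$

whose maximizer is $W(p)$. Testing a vector of length $D$ opposite to $p$ gives the lower bound in

$$H(0)=0,\qquad H(p)\ge D\|p\|-D^2/\eta. \tag{3}$$

Throughout, we put $\sigma^2=G^2+L^2/\omega$.

**Lemma 1** *Under Assumptions 1, 2(a) and 3, every step of Algorithm 1 satisfies $\mathbb{E}_t\Phi^+\le\Phi+\eta\sigma^2$.*

Telescoping this inequality controls the average gradient $\bar g_k=\frac1T\sum_t\nabla f(x_{k,t})$ of an epoch.

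**Theorem 1** *Under Assumptions 1, 2(a) and 3, for any $K,T,\eta$ and $D=\delta/T$, Algorithm 1 satisfies*

$$\mathrm{Err}\le\frac1K\sum_{k=1}^K\mathbb{E}\|\bar g_k\|\le\frac{\Delta}{\delta K}+\frac{D}{\eta T}+\frac{\eta\sigma^2}{D}+\frac{G}{\sqrt T}.$$

For $\eta=D/(\sigma\sqrt T)$, the right side is at most $\Delta/(\delta K)+3\sigma/\sqrt T$. So $K=\lceil2\Delta/(\delta\epsilon)\rceil$ epochs of length $T=\lceil36\sigma^2/\epsilon^2\rceil$ give $\mathrm{Err}\le\epsilon$. With the source's parameters, we obtain its main theorem.

**Theorem 2** *Under Assumptions 1 and 2(a), run Algorithm 1 with the scaled sign, a budget of $N\ge2$ gradients, and $\mathrm{Tune}(N,\delta,\Delta,G\sqrt d)$. Then*

$$\mathrm{Err}=O\bigg(\Big(\frac{dG^2\Delta}{\delta N}\Big)^{1/3}+G\sqrt{\frac dN}\bigg).$$

**Remark 1** This is Theorem S2, with query complexity $O(d\epsilon^{-3}\delta^{-1})$. The $N^{-1/2}$ term also occurs in the source's proof, which drops it for large $N$.

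### 4.2 Zeroth-Order Optimization

Let $y$ be uniform on the unit ball, let $z$ be uniform on the unit sphere, and fix $\rho>0$. The smoothed objective and the two-point estimator are

$$f_\rho(x)=\mathbb{E}f(x+\rho y),\qquad \hat g=\frac{d}{2\rho}\big(f(x+\rho z;\xi)-f(x-\rho z;\xi)\big)z.$$

**Lemma 2** *Under Assumption 2(b), $f_\rho$ is $L_0$-Lipschitz and differentiable everywhere, and*

$$\mathbb{E}\hat g=\nabla f_\rho(x)=\mathbb{E}\nabla f(x+\rho y),\qquad \mathbb{E}\|\hat g\|^2\le dL_0^2.$$

The source imports the second bound with the constant $16\sqrt{2\pi}$, which comes from concentration of measure (Shamir, 2017; Lin et al., 2022). We derive both the mean and the second moment by integrating along chords of the ball. Linear functions show that the constant $1$ is exact.

The source's method ReC-O2NC makes two changes to Algorithm 1. It takes $g$ to be the average of $R$ independent copies of $\hat g$. It also replaces $\mathcal{C}$ with the repeated compressor $\mathcal{C}_R$, called FCC there, where

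$$\mathcal{C}_0(x)=0,\qquad \mathcal{C}_{j+1}(x)=\mathcal{C}_j(x)+\mathcal{C}\big(x-\mathcal{C}_j(x)\big).$$

**Theorem 3** *Under Assumptions 1 and 2(b), fix any integer $1\le R\le d$ and a budget of $2N\ge4R$ function values. Run ReC-O2NC with the scaled sign, $\rho=\min\{\delta/2,\Delta/L_0\}$, and $\mathrm{Tune}(N/R,\ \delta-\rho,\ \Delta+\rho L_0,\ L_0\sqrt{d/R})$. Then*

$$\mathrm{Err}=O\bigg(\Big(\frac{dL_0^2\Delta}{\delta N}\Big)^{1/3}+L_0\sqrt{\frac dN}\bigg).$$

**Remark 2** The case $R=d$ is Theorem S3. The case $R=1$ is Algorithm 1 fed with $\hat g$, for which Appendix C.8 of the source obtains $O(d^2\epsilon^{-3}\delta^{-1})$ queries under a different tuning. Theorem 3 shows that $O(d\epsilon^{-3}\delta^{-1})$ suffice.

### 4.3 General Compressors

The proofs use the scaled sign only through the value of $\omega$.

**Theorem 4** *For any compressor satisfying Assumption 3, Theorem 2 holds with $d$ replaced by $1/\omega$, and Theorem 3 holds with $d$ replaced by $R_*=\max\{d,\lceil1/\omega\rceil\}$. The estimator $\hat g$ is unchanged.*

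**Remark 3** The first claim is Theorem S4. The second, with $R=R_*$, is Theorem S5.

## 5 EXTENSION TO DISTRIBUTED OPTIMIZATION

Now let $f=\frac1n\sum_{i=1}^nf^i$, where worker $i$ has an oracle for the Lipschitz function $f^i$. In the source's methods DistC-O2NC and DistReC-O2NC, the workers share $h$, $m$ and the random number $r$. Worker $i$ forms $g^i$ by averaging $R$ stochastic gradients, or $R$ two-point estimates, at the common query point. The message $s$ of Algorithm 1 is then produced in two stages:

$$\begin{aligned}
\text{worker } i:&\quad v^i=\mathcal{C}_R(e^i+g^i), & (e^i)^+&=e^i+g^i-v^i,\\
\text{server}:&\quad s=\mathcal{C}_R(\hat e+v), & \hat e^+&=\hat e+v-s,
\end{aligned}$$

where $v=\frac1n\sum_iv^i$. All residuals are reset to zero at the start of an epoch. For the analysis, it is enough to replace $\|e\|$ in (2) by a weighted sum of the residual norms.

**Theorem 5** *Suppose that Assumptions 1 and 3 hold and that $N\ge2R$.*

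*(a) Let each $f^i$ satisfy Assumption 2(a). With $N$ gradients per worker, $R=\lceil1/\omega\rceil$, and $\mathrm{Tune}(N/R,\delta,\Delta,G)$, DistC-O2NC satisfies*

$$\mathrm{Err}=O\bigg(\Big(\frac{RG^2\Delta}{\delta N}\Big)^{1/3}+G\sqrt{\frac RN}\bigg).$$

*(b) Let each $f^i$ satisfy Assumption 2(b). With $2N$ values per worker, $R=R_*$, $\rho$ as in Theorem 3, and $\mathrm{Tune}(N/R,\delta-\rho,\Delta+\rho L_0,L_0)$, DistReC-O2NC satisfies the same bound with $L_0$ in place of $G$.*

**Remark 4** These are Theorems S6 and S7.

## 6 CONCLUSION

The guarantees of C-O2NC and its variants follow from a single one-step energy inequality. Because that inequality keeps noise and compression apart, it also shows that the single-node zeroth-order rate needs neither averaging nor repeated compression.

## A ADDITIONAL DISCUSSIONS ON RELATED WORK

Each term of (2) has a history. The function $H$ and inequality (6) belong to the standard potential analysis of dual averaging (Nesterov, 2009; Abernethy et al., 2014). Squared compression errors appear in Lyapunov functions for smooth problems, for example in Richtárik et al. (2021). Descending by conserving energy and then discarding its kinetic part is the principle of restarted Hamiltonian methods (Scagliotti & Colli Franzone, 2020; Wang, 2024), and Maddison et al. (2018) use non-quadratic kinetic energies. Identity (5) and the passage from stochastic to true gradients in Appendix C.2 are as in Cutkosky et al. (2023). Our contribution is to combine the three terms in one inequality and draw the consequences above.

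The mean in Lemma 2 is due to Flaxman et al. (2005). The second-moment bound amounts to the odd case of the classical trace Poincaré inequality on the ball, so we do not claim it as new. Its parity step is the usual Fourier proof of the Poincaré inequality on the discrete cube (O'Donnell, 2014), and Akhavan et al. (2022) use a Poincaré inequality for a related estimator. The return from $f_\rho$ to $f$ follows the idea of Kornowski & Shamir (2024).

**Comparison with Anonymous (2027).** The left column lists results that the source cites without proof, in addition to its own arguments.

| Imported by the source | What is used here |
|---|---|
| Be-the-leader and stability (Lemmas S3, S4) | The one-line inequality (6) |
| Uniform bound on the residual (Lemma S5) | Not needed, since a square is completed |
| Conversion from shifting regret (Lemma S6) | Telescoping $\Phi$, with no comparator sequence |
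| Second moment via concentration (Lemma S7) | Integration along chords |
| Regret of the distributed learner (Lemma S9) | Lemma 1 again |

The source's other imports, Lemmas S1, S2 and S8, are elementary. What we need of them is proved in Appendices C.4 and C.5.

## B LIMITATIONS AND FUTURE WORK

Like those of the source, our bounds hold in expectation and require known problem constants. We remove repeated compression only on a single node. Our distributed proof still uses $R\ge1/\omega$, and we do not know whether the same rate holds there with $R=1$.

## C PROOF OF THEOREMS

### C.1 Proof of Lemma 1

Let $a=\|e\|=\|p-m\|$ and $\mu=\mathbb{E}_tg=\int_0^1\nabla f(h+rw)\,dr$, so that $\|\mu\|\le L$. We treat the three terms of $\Phi$ in turn.

*The residual.* Assumption 3 gives

$$\mathbb{E}_t(a^+)^2\le(1-\omega)\,\mathbb{E}_t\|e+g\|^2\le(1-\omega)(a^2+2La+G^2). \tag{4}$$

*The objective.* The Lipschitz function $r\mapsto f(h+rw)$ is the integral of its derivative, so

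$$f(h^+)-f(h)=\langle\mu,w\rangle=\langle\mu,W(m)\rangle. \tag{5}$$

*The term $H$.* Insert the maximizer $W(p+g)$ of $H(p+g)$ into the maximum defining $H(p)$, and use that $W$ is $(\eta/2)$-Lipschitz:

$$H(p+g)-H(p)\le-\langle g,W(p+g)\rangle\le-\langle g,W(p)\rangle+\frac\eta2\|g\|^2. \tag{6}$$

In expectation, the inner products in (5) and (6) sum to $\langle\mu,W(m)-W(p)\rangle\le\eta La/2$. Therefore

$$\begin{aligned}
\mathbb{E}_t\Phi^+-\Phi&\le\frac\eta2\big(La+G^2\big)+\frac\eta4\big(-\omega a^2+2La+G^2\big)\\
&=\eta\Big(\frac34G^2+\frac{L^2}{\omega}-\frac\omega4\Big(a-\frac{2L}{\omega}\Big)^2\Big)\le\eta\sigma^2.\qquad\blacksquare
\end{aligned}$$

### C.2 Proof of Theorem 1

Let $h_k$ and $p_k$ be the values of $h$ and $p$ at the end of epoch $k$, with $h_0=x_0$. That epoch starts with $\Phi=f(h_{k-1})$. Lemma 1 and (3) give

$$\mathbb{E}f(h_k)+D\,\mathbb{E}\|p_k\|-\frac{D^2}{\eta}\le\mathbb{E}f(h_{k-1})+\eta T\sigma^2.$$

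Summing over $k$ and dividing by $KDT=K\delta$ yields

$$\frac1K\sum_{k=1}^K\frac{\mathbb{E}\|p_k\|}{T}\le\frac{\Delta}{\delta K}+\frac{D}{\eta T}+\frac{\eta\sigma^2}{D}.$$

The vector $p_k-T\bar g_k$ is a sum of $T$ martingale differences, each with second moment at most $G^2$. Hence $\mathbb{E}\|\bar g_k\|\le\mathbb{E}\|p_k\|/T+G/\sqrt T$, which proves the second inequality.

The query points of an epoch lie on a path of length at most $TD=\delta$. They are within $\delta$ of one another, and hence of their mean $\bar x_k$. Thus $\bar g_k\in\partial_\delta f(\bar x_k)$, which proves the first inequality. $\blacksquare$

### C.3 Proof of Theorem 2 and the First Part of Theorem 4

Only substitution remains. We claim that whenever $\sigma=O(\lambda)$, the parameters $\mathrm{Tune}(M,\delta,\Delta,\lambda)$ give

$$\frac1K\sum_{k=1}^K\mathbb{E}\|\bar g_k\|=O\bigg(\Big(\frac{\lambda^2\Delta}{\delta M}\Big)^{1/3}+\frac{\lambda}{\sqrt M}\bigg). \tag{7}$$

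Let $\tau=(\lambda\delta M/\Delta)^{2/3}$, so that the first term on the right equals $\lambda/\sqrt\tau=\tau\Delta/(\delta M)$. If $\tau<1$, then (7) follows from $\|\bar g_k\|\le L\le\sigma$. Otherwise, $\min\{\tau,M/4\}\le T\le2\tau$ and $K\ge M/(2T)\ge M/(4\tau)$. The bound of Theorem 1 is $O(\Delta/(\delta K)+\lambda/\sqrt T)$, and (7) follows.

Now take $L=G$, $M=N$ and $\lambda=G/\sqrt\omega$, for which $\sigma^2\le2\lambda^2$. The scaled sign is the case $\omega=1/d$. $\blacksquare$

**Remark 5** The regret bound of Theorem S1 was not needed, but it follows too. In $\Phi$, replace $f(h)$ by the cumulative loss $\sum_j\langle g_j,w_j\rangle$, whose expected increment is again (5). Define $H$ and $W$ over the closed convex domain $\mathcal{W}$, where $0\in\mathcal{W}\subseteq\mathbb{B}(0,D)$. Since $H(p)\ge-\langle p,u\rangle-D^2/\eta$ for all $u\in\mathcal{W}$, Lemma 1 bounds the expected regret by $D^2/\eta+\eta T\sigma^2$. For the scaled sign and $\eta=D/(G\sqrt{dT})$, this is at most $3DG\sqrt{dT}$.

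### C.4 Proof of Lemma 2

The function $f$ is $L_0$-Lipschitz, and so is $f_\rho$. For each $x$, Rademacher's theorem shows that $f$ is almost surely differentiable at $x+\rho y$. By dominated convergence, $f_\rho$ is differentiable at $x$ with gradient $\mathbb{E}\nabla f(x+\rho y)$.

*Chords.* Let $z^j$ be $z$ with its $j$-th coordinate multiplied by an independent uniform $\theta\in[-1,1]$. For every bounded Borel function $\varphi$,

$$d\,\mathbb{E}\big[z_j^2\,\varphi(z^j)\big]=\mathbb{E}\varphi(y). \tag{8}$$

This is immediate for $d=1$. For $d\ge2$, parametrize each hemisphere $\pm z_j>0$ by the other coordinates $u$, so that the surface element is $du/|z_j|$. One factor $|z_j|$ in (8) cancels this density. The other turns the average over $\theta$ into half the integral along the chord above $u$, whose length is $2|z_j|$. The left side is therefore a constant times the integral of $\varphi$ over the ball. Taking $\varphi=1$ identifies the constant, since $\mathbb{E}z_j^2=1/d$.

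Let $F$ be Lipschitz. Write $F_o(z)=\frac12(F(z)-F(-z))$ for its odd part, and $F_j$ for its odd part in coordinate $j$ alone. Integrating along the chord gives

$$F_j(z)=z_j\,\mathbb{E}_\theta\,\partial_jF(z^j), \tag{9}$$

where $\partial_jF$ is set to zero wherever it does not exist.

*Mean.* By the symmetries of the sphere, followed by (9) and (8),

$$d\,\mathbb{E}[F_o(z)z_j]=d\,\mathbb{E}[F(z)z_j]=d\,\mathbb{E}[F_j(z)z_j]=\mathbb{E}\,\partial_jF(y).$$

For $F=f(x+\rho\,\cdot)/\rho$, we have $\mathbb{E}_\xi\hat g=dF_o(z)z$. Hence $\mathbb{E}\hat g=\mathbb{E}\nabla f(x+\rho y)$.

*Second moment.* Splitting into even and odd parts in each coordinate gives $F=\sum_{I\subseteq\{1,\dots,d\}}U_I$, where $U_I$ is odd in the coordinates in $I$ and even in the others. These pieces are orthogonal on the sphere, because the product of two distinct pieces is odd in some coordinate. Moreover, $F_o=\sum_{|I|\text{ odd}}U_I$ and $F_j=\sum_{I\ni j}U_I$. A set of odd size is nonempty, which gives the first inequality in

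$$\mathbb{E}F_o(z)^2\le\sum_j\mathbb{E}F_j(z)^2\le\sum_j\mathbb{E}\big[z_j^2\,(\partial_jF(z^j))^2\big]=\frac1d\,\mathbb{E}\|\nabla F(y)\|^2.$$

The second inequality is Jensen's inequality in (9), and the equality is (8). For $F=f(x+\rho\,\cdot\,;\xi)/\rho$, this gives $\mathbb{E}_z\|\hat g\|^2=d^2\,\mathbb{E}F_o(z)^2\le dL(\xi)^2$. Averaging over $\xi$ finishes the proof. $\blacksquare$

### C.5 Proof of Theorem 3 and the Second Part of Theorem 4

By Lemma 2, the average of $R$ estimates is a gradient oracle for $f_\rho$ with $L=L_0$ and $G^2=L_0^2(1+d/R)$.

Each round of $\mathcal{C}_R$ multiplies the expected squared error by at most $1-\omega$. So $\mathcal{C}_R$ satisfies Assumption 3 with $\omega_R=1-(1-\omega)^R$. Since $(1-\omega)^R\le1/(1+R\omega)$, we have $1/\omega_R\le1+1/(R\omega)$. For $1\le R\le R_*$, it follows that

$$\sigma^2\le L_0^2\Big(2+\frac{d+1/\omega}{R}\Big)\le4\lambda^2,\qquad\text{where }\lambda=L_0\sqrt{R_*/R}.$$

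Also $f_\rho(x_0)-\inf f_\rho\le\Delta+\rho L_0$. We may thus apply (7) to $f_\rho$ with $M=N/R$, radius $\delta-\rho\ge\delta/2$, and gap $\Delta+\rho L_0\le2\Delta$. As $\lambda^2/M=R_*L_0^2/N$, this gives the claimed bound for $\frac1K\sum_k\mathbb{E}\|\bar g_k\|$, where now

$$\bar g_k=\frac1T\sum_t\mathbb{E}_y\nabla f(x_{k,t}+\rho y).$$

Every point $x_{k,t}+\rho y$ is within $\delta$ of $\bar x_k$. Hence $\bar g_k\in\partial_\delta f(\bar x_k)$, and the bound holds for $\mathrm{Err}$. For the scaled sign, $R_*=d$. $\blacksquare$

### C.6 Proof of Theorem 5

(a) The vector $g=\frac1n\sum_ig^i$ is a gradient oracle for $f$ with second moment at most $G^2$. Let $p$ be its running sum in the epoch, and set

$$a=\|\hat e\|+\frac4n\sum_i\|e^i\|,\qquad \Phi=f(h)+H(p)+\frac\eta4a^2.$$

Appendices C.1 and C.2 use only three properties of $a$: it vanishes at a restart, it is at least $\|p-m\|$, and it obeys the final bound in (4). The first is clear, and the second follows from $p-m=\hat e+\frac1n\sum_ie^i$.

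For the third, write $|X|_t=(\mathbb{E}_t\|X\|^2)^{1/2}$ and $q=0.61$. Since $R\ge1/\omega$, we have $(1-\omega)^R\le\exp(-1)\le q^2$. The triangle inequality gives

$$|(e^i)^+|_t\le q(\|e^i\|+G),\qquad |v^i|_t\le(1+q)(\|e^i\|+G).$$

With $A=G+\frac1n\sum_i\|e^i\|$, we get $|\hat e^+|_t\le q\big(\|\hat e\|+(1+q)A\big)$, and so

$$|a^+|_t\le q\|\hat e\|+q(5+q)A\le0.86\,(\|\hat e\|+4A)=0.86\,(a+4G).$$

Thus $\mathbb{E}_t(a^+)^2\le\frac34(a+4G)^2$, which is (4) with $(\omega,L,G)$ replaced by $(\frac14,4G,4G)$. These are also valid bounds for the oracle, so Theorem 1 holds with $\sigma^2=80G^2$. Apply (7) with $\lambda=G$ and $M=N/R$.

(b) Since $R\ge d$, Lemma 2 shows that $g^i$ is a gradient oracle for $f^i_\rho$ with second moment at most $2L_0^2$. The argument in (a) applies to $f_\rho=\frac1n\sum_if^i_\rho$ and gives $\sigma^2=160L_0^2$. Apply (7) with $\lambda=L_0$, $M=N/R$, radius $\delta-\rho$ and gap $\Delta+\rho L_0$, and return to $f$ as in Appendix C.5. $\blacksquare$
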